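# LIMITS OF EXACT FORMULATIONS FOR MEAN-RISK PROBLEMS WITH TIME-CONSISTENT AVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint on the time-consistent extension of average value-at-risk (AVaR) is linear on a scenario tree, but the tree grows exponentially with the horizon $T$. We ask whether the tree can be replaced by the states of a Markov chain that drives the data, as it can for the mean alone and for the risk alone. For exact formulations the answer is negative, even if the chain is exogenous and a single risk constraint is the only link between decisions. First, at every AVaR level in $(0,1)$ and for infinitely many $T$, there are models with at most four states per period for which every linear formulation that is valid for all linear objectives has $2^{\Omega(T/\log T)}$ inequalities. The tree formulation has $2^{O(T)}$. Second, for an infinite horizon and every rational level and discount factor in $(0,1)$, there is one fixed finite model for which it is undecidable whether a given mean can be attained under a given risk threshold. Its efficient frontier is not semialgebraic. In contrast, if cash flows are bounded by one and the threshold may be missed by $\varepsilon$, then a linear program of size polynomial in the model, a finite horizon $T$, and $1/\varepsilon$ suffices.

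**Key words.** multistage stochastic linear programming, average value-at-risk, time consistency, mean-risk optimization, extended formulation, undecidability

**AMS subject classifications.** 90C15, 90C40, 90C60

## 1. Introduction.

Let a decision maker control a sequence of random cash flows and maximize their expected sum under a bound on risk. Profits count as positive, so risk is measured by a risk-adjusted value, which should be large. A common choice is average value-at-risk (AVaR), the sign-reversed conditional value-at-risk [19]. Over several periods AVaR is evaluated by a backward recursion, which makes the measurement time consistent [3]. Densing [8] showed that this recursion can be written with linear inequalities, for value processes as well as for final values. The mean-risk problem then becomes a linear program with a few variables for each node of a scenario tree. He also points out that the required trees are numerically demanding.

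The data are often driven by a Markov chain with few states, so that many nodes of the tree carry the same state. For either half of the problem such nodes can be merged. Objectives and constraints in expectation lead to a linear program in state-action frequencies [2], and a recursive risk-adjusted value in the objective satisfies a Bellman equation on the states [21]. One may hope that time consistency gives the same benefit in the mean-risk problem.

The known methods do not achieve this. Chow and Pavone add a continuous risk budget to the state [6] and discretize it [7]. Kováčová and Rudloff propagate entire efficient frontiers [13]. The conic programs of [22] remain on the tree. The method of [1] works on the states but yields a bound on the optimal value. We show that an exact reduction to the states is impossible in general.

Section 2 defines a deliberately simple class of models. The chain is exogenous, there is one decision in $[0,1]$ per period, and there is no inventory or other physical state. In section 3 we prove that a linear formulation valid for all linear objectives can require $2^{\Omega(T/\log T)}$ inequalities (Theorem 3.2). Hence the formulation of [8] has optimal worst-case size up to a logarithmic factor in the exponent. No complexity-theoretic assumption is used.

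In section 4 we study the efficient frontiers of discounted infinite-horizon models. The tail of AVaR averages marginal prices of risk in one coordinate direction, and its kink averages them in the other. The two operations together can simulate a computation. It follows that the mean-risk problem is undecidable for a fixed model with rational data, and that its frontier has no finite description by polynomial inequalities (Theorem 5.1). Section 6 shows that both obstacles disappear if a small violation of the risk threshold is accepted.

Earlier hardness results have other sources. Multistage programs are PSPACE-hard when decisions influence probabilities [9]. Threshold problems for static conditional value-at-risk in Markov decision processes are at least as hard as the Positivity problem for linear recurrences [16]. Feasibility of several robust constraints is NP-hard [12]. Undecidability is known under partial observation [15], for nonrectangular ambiguity [24], and for deterministic strategies in games with many objectives [5]. Our problem is convex and fully observed, and it has one time-consistent constraint. To our knowledge, neither an unconditional size bound nor undecidability was known for it.

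We use three external results: the lower bounds of [10] and [14] for independent set polytopes, and the undecidability of a version of Post's correspondence problem [11, 20]. They are stated where they are needed. Throughout, the level $\alpha\in(0,1)$ is fixed, and constants in $\Omega(\cdot)$ and $O(\cdot)$ are absolute.

## 2. Mean-risk problems on Markov chains.

In this section we fix the model. For a random variable $Y$ with finitely many values,

$$\mathrm{AVaR}[Y]=\min\Big\{\mathbb E[HY]:\ 0\le H\le \tfrac1\alpha,\ \mathbb E[H]=1\Big\}=\max_{Q\in\mathbb R}\Big(Q-\tfrac1\alpha\mathbb E[(Q-Y)^+]\Big). \tag{2.1}$$

Thus AVaR is the mean of the lowest outcomes up to total probability $\alpha$. The conditional version $\mathrm{AVaR}_t$ applies (2.1) at each node at time $t$; see [8, Lemma 4.3].

DEFINITION 2.1 (Markov model). *A* Markov model *is a finite directed multigraph with arc set $\mathcal E$, an initial state, a discount factor $\gamma\in(0,1]$, and a horizon $T\le\infty$, where $\gamma<1$ if $T=\infty$. Each arc $e$ has a head $s_e$, a probability $p_e$, and numbers $c_e,d_e$. The probabilities of the arcs leaving a state sum to one.*

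The chain traverses random arcs $e_1,e_2,\dots$, which generate the filtration $(\mathcal F_t)$. A *policy* chooses $\mathcal F_t$-measurable decisions $u_t\in[0,1]$. The cash flows and the value process are

$$Y_{t+1}=c_{e_{t+1}}+d_{e_{t+1}}u_t,\qquad X_t=\sum_{i<t}\gamma^iY_{i+1}.$$

As in [3, 8], the risk-adjusted process is given by $R_T=X_T$ and $R_t=\min(X_t,\mathrm{AVaR}_t[R_{t+1}])$. Equivalently, $R_t=X_t+\gamma^tW_t$, where

$$W_T=0,\qquad W_t=\min\big(0,\ \mathrm{AVaR}_t[Y_{t+1}+\gamma W_{t+1}]\big). \tag{2.2}$$

Let $L=\max_e(|c_e|+|d_e|)$. For an infinite horizon we take limits; truncation at time $T$ changes $X_\infty$ and $R_0$ by at most $L\gamma^T/(1-\gamma)$. The *mean-risk problem* is

$$V(\rho)=\max\{\mathbb E[X_T]:\ R_0\ge\rho\}, \tag{2.3}$$

and $V$ is its *efficient frontier*.

If the minimum with zero in (2.2) is omitted, then $R_0$ is the risk-adjusted *final* value of [8, sect. 6]. The two versions agree when all cash flows are nonpositive. Subtracting $L$ from every $c_e$ makes the cash flows nonpositive, and it changes each $\mathbb E[X_t]$ and the risk-adjusted final value only by constants. In sections 3–5 we therefore construct models for the final-value version and apply this shift at the end. The theorems then hold for both versions.

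Our models contain an absorbing state $o$ without cash flows. Unspecified numbers $c_e,d_e$ are zero. A *hedge* with size $\sigma>0$ and price $k>0$ is a state with two arcs to $o$, whose cash flows are

$$\sigma u\quad\text{with probability }\alpha,\qquad \sigma\,\frac{1+k-(\alpha+k)u}{1-\alpha}\quad\text{with probability }1-\alpha .$$

The first is never larger than the second. Hence the AVaR of a hedge is $\sigma u$, and its mean is a constant minus $k\sigma u$.

## 3. Size of linear formulations.

In this section the horizon is finite. A feature of the formulation in [8, Prop. 5.1] is that its constraints do not depend on the objective. We consider all formulations that share this feature for the linear objectives $\mathbb E[\sum_t\lambda_tX_t]$. This is the notion of extended formulation of [23].

DEFINITION 3.1 (formulation). *Let*

$$\mathcal M(\rho)=\{(\mathbb E[X_1],\dots,\mathbb E[X_T]):\ R_0\ge\rho\}.$$

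*A* linear formulation of size $n$ *is a system of $n$ linear inequalities and any number of linear equations whose solution set is mapped onto $\mathcal M(\rho)$ by an affine map. Auxiliary variables and real coefficients are allowed. A* semidefinite formulation of size $n$ *has an $n\times n$ linear matrix inequality in place of the inequalities.*

The size of the formulation in [8] is proportional to the number of nodes of the scenario tree. If the risk constraint is replaced by a constraint in expectation, then two inequalities for each pair of time and state, and one more, suffice.

THEOREM 3.2 (the tree is nearly optimal). *Let $\alpha\in(0,1)$. Consider Markov models with $\gamma=1$, nonpositive cash flows, at most four reachable states at each time, and at most three arcs leaving each state.*

(i) *For infinitely many $T$ there are such a model and a threshold $\rho$ for which every linear formulation has size $2^{\Omega(T/\log T)}$.*

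(ii) *There is a constant $c>0$ such that, for infinitely many $T$, there are such a model and a threshold for which every semidefinite formulation has size at least $2^{T^c}$.*

The scenario tree of such a model has $O(3^T)$ nodes. For the proof we show that the optimal face of a mean-risk problem can represent any subset-sum polytope.

LEMMA 3.3. *Let $a_1,\dots,a_n,b$ be positive integers such that $\mathcal A=\{w\in\{0,1\}^n:a^\top w=b\}$ is nonempty. There are a model as in Theorem 3.2, with $T=2n+1$, and a threshold $\rho$ with the following property. The face of $\mathcal M(\rho)$ on which $\mathbb E[X_T]$ is maximal is mapped onto $\operatorname{conv}\mathcal A$ by an affine map.*

*Proof.* The proof has three steps.

*Step 1. The model.* Put $\delta=\min(1,1/\alpha-1)$ and $\epsilon=\delta2^{-n}/(4\sum_ta_t)$. For $t=1,\dots,n$ and $j\in\{0,1\}$, put

$$\pi_{tj}=2^{-t}+\epsilon a_tj,\qquad \pi_*=2^{-n}-\epsilon b .$$

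The states are $o$, $s_0,\dots,s_n$, $g_{tj}$, and $h_{tj}$. The initial state is $s_0$.

- From $s_{t-1}$ the chain moves to $g_{t0}$ and to $g_{t1}$ with probability $\alpha/2$ each. Otherwise it moves to $o$ with cash flow $1$.
- From $g_{tj}$ it moves to $s_t$ and to $h_{tj}$ with probability $1/2$ each.
- The state $h_{tj}$ is a hedge of size $1$ and price $(2/\alpha)^t\pi_{tj}$. The state $s_n$ is a hedge of size $1$ and price $(2/\alpha)^n\pi_*$.

A word $w\in\{0,1\}^t$ describes a path to $g_{tw_t}$. Its continuations to $s_t$ and to $h_{tw_t}$ each have probability $(\alpha/4)^t$ and end at time $2t$. Let $u_w$ be the decision at $h_{tw_t}$. For $|w|=n$, let $\theta_w$ be the decision at $s_n$. Then $\mathbb E[X_T]$ is a constant minus

$$C=\sum_{t=1}^n2^{-t}\sum_{|w|=t}\pi_{tw_t}u_w+2^{-n}\pi_*\sum_{|w|=n}\theta_w .$$

Let $z_w$ and $x_w$ be the risk-adjusted values at $g_{tw_t}$ and at $s_t$ after the path $w$. They lie in $[0,1]$, and (2.1) gives

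$$x_w=\theta_w\ \ (|w|=n),\qquad z_w=\frac{x_w+u_w}2-\frac\delta2|x_w-u_w|,\qquad x_w=\frac{z_{w0}+z_{w1}}2\ \ (|w|<n).$$

For the empty word, $x_\emptyset=R_0$.

*Step 2. A bound on the mean.* For $|w|=t$ define $y_w=2^{-t}-\epsilon\sum_{i\le t}a_iw_i$. Let $w^-$ be $w$ without its last letter. Then

$$y_{w^-}=y_w+\pi_{tw_t},\qquad |y_w-\pi_{tw_t}|\le\delta2^{-n-1}<\delta y_{w^-}.$$

Consequently $y_{w^-}z_w\le y_wx_w+\pi_{tw_t}u_w$, with equality if and only if $u_w=x_w$. We multiply by $2^{-t}$ and sum over all nonempty words. The sum telescopes, and $y_\emptyset=1$. Hence

$$R_0\le C+2^{-n}\epsilon\sum_{|w|=n}(b-a^\top w)\theta_w\le C+2^{-n}\epsilon\sum_{|w|=n}(b-a^\top w)^+. \tag{3.1}$$

*Step 3. The optimal face.* Choose $\rho=2^{-n}(1+\#\{w:a^\top w<b\})$. Under the constraint $R_0\ge\rho$, (3.1) is a lower bound on $C$. It is attained exactly if all of the following hold:

- $R_0=\rho$;
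- $u_w=x_w$ for all $w$;
- $\theta_w=1$ when $a^\top w<b$, and $\theta_w=0$ when $a^\top w>b$.

The second condition makes $x_w$ the average of $\theta$ over the extensions of $w$. The first then says that $\sum_{w\in\mathcal A}\theta_w=1$. Thus the bound is attained, and the optimal policies are parametrized by the probability vectors $(\theta_w)_{w\in\mathcal A}$.

For such a policy, the expected cost of the hedges $h_{t0},h_{t1}$ is $2^{-n}\sum_{|w|=n}(2^{-t}+\epsilon a_tw_t)\theta_w$. The expected cost of the hedge $s_n$ is the constant $\pi_*\rho$. Therefore

$$\mathbb E[X_{2t+1}]-\mathbb E[X_{2t}]=\text{const}_t-2^{-n}\epsilon a_t\sum_{w\in\mathcal A}\theta_ww_t,\qquad t=1,\dots,n.$$

Since $a_t>0$, the point $\sum_{w\in\mathcal A}\theta_ww$ is an affine function of the vector of means. It ranges over $\operatorname{conv}\mathcal A$. ∎

*Proof (Theorem 3.2).* Göös, Jain, and Watson [10, Thm. 1 and the remark following it] construct bounded-degree graphs with $\nu$ vertices whose independent set polytopes require linear formulations of size $2^{\Omega(\nu/\log\nu)}$. We use the standard passage to a subset-sum equation; compare [17].

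With binary slack variables, the independent sets of a graph are described by $w_i+w_i'=1$ for all vertices and $w_i+w_j+w_{ij}=1$ for all edges. Every left-hand side lies in $\{0,1,2,3\}$. Multiplying the equations by distinct powers of $4$ and adding them therefore gives one equivalent equation $a^\top w=b$. It has positive coefficients and $n=O(\nu)$ variables, and $\operatorname{conv}\mathcal A$ projects onto the independent set polytope.

Take a formulation of $\mathcal M(\rho)$ for the model of Lemma 3.3 and add the equation $\mathbb E[X_T]=V(\rho)$. The result is a formulation of the independent set polytope of the same size. This proves (i).

Lee, Raghavendra, and Steurer [14] give graphs with $\nu$ vertices whose independent set polytopes require semidefinite size $2^{\nu^{c'}}$, for a constant $c'>0$ and large $\nu$. The same reduction, now with $n=O(\nu^2)$, proves (ii). ∎

## 4. Efficient frontiers of stationary models.

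In this section and the next, $T=\infty$, and $\alpha,\gamma\in(0,1)$ are rational. We show that a large class of concave functions arises as efficient frontiers. We treat the decision sets $\mathcal U=[0,1]$ and $\mathcal U=\{0,1\}$ together.

For a policy that starts in state $s$, let $r$ be its risk-adjusted final value and let $m=\mathbb E[\sum_t\gamma^td_{e_{t+1}}u_t]$. The number $m$ differs from $\mathbb E[X_\infty]$ by a constant, which is rational for rational data. The pairs $(r,m)$ form a compact set, because both coordinates are continuous in the product topology on policies. Let $K_s$ be its downward closure, where ${\downarrow}A=A-\mathbb R^2_+$. Splitting off the first period gives

$$K_s={\downarrow}\Big\{\big(\mathrm{AVaR}[c_e+d_eu+\gamma r_e],\ \mathbb E[d_eu+\gamma m_e]\big):\ u\in\mathcal U,\ (r_e,m_e)\in K_{s_e}\text{ for all }e\Big\}, \tag{4.1}$$

where $e$ is the random arc leaving $s$. This is the set-valued Bellman equation; compare [13].

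The right-hand side of (4.1) is a $\gamma$-contraction for the Hausdorff distance in the maximum norm. Hence (4.1) has only one solution among downward closures of nonempty compact sets. *To identify the sets $K_s$, it suffices to attach such a set to every state and to verify (4.1).* We have $K_o={\downarrow}\{(0,0)\}$. A hedge carries ${\downarrow}\{\sigma(u,-ku):u\in\mathcal U\}$.

We describe a frontier by its marginal price.

DEFINITION 4.1 (curves). *A* curve *is a nondecreasing function $F:[0,1]\to[0,1]$, up to equality almost everywhere. Its one-sided limits are $F^-$ and $F^+$, with $F^-(0)=0$ and $F^+(1)=1$. Its* graph *is $\{(x,y):F^-(x)\le y\le F^+(x)\}$. The* inverse *$F^*$ is the curve whose graph is the mirror image in the diagonal. For rational convex weights $\lambda_i$, the* vertical average *is $\sum_i\lambda_iF_i$, and the* horizontal average *is*

$$\textstyle\bigoplus_i\lambda_iF_i=\big(\sum_i\lambda_iF_i^*\big)^* .$$

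*A curve is* polygonal *if its graph is a polygonal path with rational vertices.*

These are weighted forms of the series and parallel addition of monotone characteristic curves in network optimization [18]. We write $U$ for the identity curve and $\mathbf 0,\mathbf 1$ for the constant curves, so that $\mathbf 0^*=\mathbf 1$. The curves form a complete metric space in $L^1$. Inversion is an isometry, because the distance is the area between the graphs.

Put $I_F(x)=\int_0^xF$. Young's inequality states that

$$I_F(x)+I_{F^*}(y)\ge xy,\quad\text{with equality if and only if $(x,y)$ is on the graph of }F. \tag{4.2}$$

With $\kappa=\alpha/(1-\alpha)$, define

$$\Phi_F(x)=\kappa x+I_F(x),\qquad K(F)={\downarrow}\{(x,-\Phi_F(x)):x\in[0,1]\}.$$

Horizontal averages correspond to Minkowski sums:

$$\textstyle K\big(\bigoplus_i\lambda_iF_i\big)=\sum_i\lambda_iK(F_i). \tag{4.3}$$

Indeed, let $F$ be the horizontal average and let $(x,y)$ be on its graph. If $x=\sum_i\lambda_ix_i$, then (4.2) gives $\sum_i\lambda_iI_{F_i}(x_i)\ge xy-I_{F^*}(y)=I_F(x)$. Equality holds if each $(x_i,y)$ is on the graph of $F_i$, and such $x_i$ exist by the definition of $F$.

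The next lemma produces both averages with AVaR. Put $\beta=\alpha\gamma^2/2$.

LEMMA 4.2 (two operations). *Let downward closures $K_i$ of nonempty compact sets be attached to finitely many states $s_i$. One can add states with rational data and attached sets, such that (4.1) holds at the new states and one of them carries either of the following:*

(i) *$\sum_i\theta_iK_i$, for given positive rationals with $\sum_i\theta_i\le\beta$;*

(ii) *$\gamma\sigma K(\sum_i\lambda_iF_i)$, for given rational convex weights, provided that $K_i=\sigma K(F_i)$ for all $i$ with a common $\sigma>0$.*

*Proof.* By monotonicity, it suffices in (4.1) to use points of the compact generating sets.

(i) Let $\Lambda$ be a large rational number. A first new state $s'$ has arcs to $s_i$ with probabilities $\alpha\theta_i/\beta$. It has an arc to $o$ with probability $1-\alpha$ and cash flow $\Lambda$. Any remaining probability leads to $o$ without cash flow. The lowest outcomes of total probability $\alpha$ are those of the arcs other than the one with cash flow $\Lambda$. So the set of $s'$ is generated by the points

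$$\frac\gamma\beta\Big(\sum_i\theta_ir_i,\ \alpha\sum_i\theta_im_i\Big).$$

A second new state has three arcs:

| head | probability | cash flow |
|---|---|---|
| $o$ | $\alpha(1-\alpha/2)$ | $-\alpha\Lambda/2$ |
| $s'$ | $1/2$ | $(1-\alpha/2)\Lambda$ |
| $o$ | $(1-\alpha)^2/2$ | $2\Lambda$ |

For large $\Lambda$ the outcomes increase in this order. AVaR gives them the weights $1-\alpha/2$, $\alpha/2$, and $0$, and the terms with $\Lambda$ cancel. A point $(r,m)$ of $s'$ is therefore mapped to $\frac\gamma2(\alpha r,m)$. The two steps together give $\sum_i\theta_i(r_i,m_i)$.

(ii) The new state has arcs to $s_i$ with probabilities $\lambda_i$. Take $x_i\in[0,1]$, and let $x$ be their AVaR under these probabilities. The slopes of $\Phi_{F_i}$ lie in $[\kappa,\kappa+1]$, so

$$\Phi_{F_i}(x_i)-\Phi_{F_i}(x)=H_i(x_i-x)\quad\text{for some }H_i\in[\kappa,\kappa+1].$$

Since $(\kappa+1)/\kappa=1/\alpha$, the normalized vector $H_i/\sum_j\lambda_jH_j$ is a feasible density in (2.1). Hence $\sum_i\lambda_iH_i(x_i-x)\ge0$. Replacing every $x_i$ by $x$ thus preserves the risk-adjusted value and does not lower the mean. The choices with equal $x_i$ generate the stated set. ∎

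Call a curve $F$ *realizable* if some model with rational data has a state with $K_s=K(F)$ for both decision sets. By scaling the cash flows, we then also obtain $\sigma K(F)$ for every rational $\sigma>0$. Let $\mathcal R$ be the class of curves $F$ for which both $F$ and $F^*$ are realizable.

Fix an integer $N$ such that $\eta=1/N\le\beta^2\gamma^2/2$, and put

$$\mathsf T(F;A,B)=\eta\big(\eta F+(1-\eta)A\big)\oplus(1-\eta)B. \tag{4.4}$$

The map $F\mapsto\mathsf T(F;A,B)$ has Lipschitz constant at most $\eta^2$ in $L^1$.

PROPOSITION 4.3 (realizable frontiers). *The class $\mathcal R$ contains all polygonal curves and is closed under inversion and both averages. Moreover, consider a finite system of equations for curves $F_1,\dots,F_n$ in which each $F_i$ is a vertical average of terms. Suppose each term is either a member of $\mathcal R$ or of the form $\mathsf T(F_j;A,B)$ with $A,B\in\mathcal R$. Then the system has a unique solution, iteration converges to it in $L^1$, and all $F_i$ belong to $\mathcal R$.*

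*Proof.* References to (i) and (ii) are to Lemma 4.2.

*Step 1. Constants.* Let $F$ be constant with value $j\in\{0,1\}$, and attach $K(F)$ to a state $s$. Take $N-1$ hedges with price $\kappa+j$ and size $2(N-1)/(\beta N)$. Apply (i) with coefficient $\eta$ for $s$ and $\beta/(2(N-1))$ for each hedge. The result is $K(F)$ for both decision sets, because

$$[0,1/N]+\{0,1/N,\dots,(N-1)/N\}=[0,1].$$

We identify the resulting state with $s$. Then (4.1) holds everywhere, so $\mathbf 0,\mathbf 1\in\mathcal R$.

*Step 2. Averages.* For a vertical average, apply (ii) to the sets $\gamma^{-1}K(F_i)$. For a horizontal average, apply (i) to the sets $\beta^{-1}K(F_i)$ with coefficients $\beta\lambda_i$, and use (4.3). Inversion exchanges the two averages, so $\mathcal R$ is closed under both.

*Step 3. Polygonal curves.* For rational $x\in[0,1]$, the unit step at $x$ is $J_x=x\mathbf 0\oplus(1-x)\mathbf 1\in\mathcal R$. The curve $\eta U\oplus(1-\eta)J_{a/(N-1)}$ rises linearly from $0$ to $1$ on $[a/N,(a+1)/N]$. Hence

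$$U=\frac1N\sum_{a=0}^{N-1}\big(\eta U\oplus(1-\eta)J_{a/(N-1)}\big).$$

Attach $K(U)$ to a state $s$. Apply (i) with coefficient $\eta/\gamma\le\beta/2$ for $s$ and $\beta/2$ for a suitably scaled step. This produces $\gamma^{-1}$ times the set of each summand. Then (ii) gives $K(U)$, and we identify that state with $s$. Since $U^*=U$, we obtain $U\in\mathcal R$.

The ramp from $(x_1,0)$ to $(x_2,1)$ is $(x_2-x_1)U\oplus x_1\mathbf 0\oplus(1-x_2)\mathbf 1$. A polygonal curve is a vertical average of such ramps, one for each nonhorizontal edge, weighted by the height of the edge.

*Step 4. Systems.* Existence, uniqueness, and convergence follow from the contraction principle. Attach $K(F_j)$ to a state $s_j$ for every $j$. Consider a term (4.4) and write $F'=\eta F_j+(1-\eta)A$.

Operation (ii) gives $\gamma K(F')$. Apply (i) with coefficient $\eta/\gamma^2\le\beta/2$ for this set and $\beta/2$ for a suitable multiple of $K(B)$. This gives $\gamma^{-1}$ times the set of the term. Terms in $\mathcal R$ are available at the same scale. A last use of (ii) gives $K(F_i)$, and we identify that state with $s_i$. So all $F_i$ are realizable.

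The inverses satisfy the system with the two averages exchanged. Attach $K(F_j^*)$ to new states. Apply (i) with coefficient $\eta/(\beta\gamma)\le\beta/2$ for $K(F_j^*)$ and $\beta/2$ for a suitable multiple of $K(A^*)$. This gives $(\beta\gamma)^{-1}K(F'^*)$. Operation (ii) with $(\beta\gamma)^{-1}K(B^*)$ gives $\beta^{-1}$ times the set of the inverted term. Finally, (i) with $\beta$ times the weights of the outer average gives $K(F_i^*)$. We identify states as before. ∎

## 5. Undecidability of the mean-risk problem.

In this section we encode a computation in a member of $\mathcal R$.

THEOREM 5.1 (undecidability). *Let $\alpha,\gamma\in(0,1)$ be rational, and let $\kappa=\alpha/(1-\alpha)$. There are a Markov model with infinite horizon, rational data, and nonpositive cash flows, and rational numbers $\rho_0,m_0$, such that*

$$V(\rho_0+x)\le m_0-\kappa x-\tfrac12x^2\qquad\text{for all }x\in[0,1], \tag{5.1}$$

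*and the following statements hold.*

(i) *No algorithm decides, for a given rational $x\in[0,1]$, whether (5.1) is an equality. In particular, it is undecidable for given rationals $\rho,m$ whether some policy has $R_0\ge\rho$ and $\mathbb E[X_\infty]\ge m$.*

(ii) *The set $\{(\rho,m):m\le V(\rho)\}$ is not the projection of the solution set of a finite system of polynomial equations and inequalities with real coefficients. In particular, it has no linear or semidefinite formulation of any finite size.*

(iii) *The frontier $V$ is unchanged if all decisions are restricted to $\{0,1\}$.*

By (iii), the theorem also applies to finite Markov decision processes with two actions, rewards on transitions, and deterministic history-dependent policies.

We use the following form of Post's correspondence problem. There are a fixed finite alphabet $\Sigma_0$ and fixed morphisms $\varphi_1,\varphi_2:\Sigma_0^*\to\{\mathtt p,\mathtt q\}^*$ for which it is undecidable, given words $z_1,z_2$, whether

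$$\varphi_1(w)z_1=\varphi_2(w)z_2\quad\text{for some }w\in\Sigma_0^*.$$

This follows from [11, Thm. 6] by reversing all words; see [20, sect. 2.10].

Write $\Sigma_0=\{5,\dots,\ell\}$. Add the letters $1,2,3,4$, on which $(\varphi_1,\varphi_2)$ takes the values $(\mathtt p,\emptyset)$, $(\emptyset,\mathtt p)$, $(\mathtt q,\emptyset)$, $(\emptyset,\mathtt q)$, and let $\Sigma=\{1,\dots,\ell\}$. A word $v\in\Sigma^*$ is a *match* if $\varphi_1(v)=\varphi_2(v)$. It is *solvable* if $wv$ is a match for some $w\in\Sigma_0^*$. The new letters can spell any pair $z_1,z_2$, so solvability is undecidable.

Enlarge $N$ so that $N\ge\ell+3$. We represent words by the rational points

$$x_\emptyset=\frac{\ell+3/2}N,\qquad x_{av}=\frac{a+x_v}N\quad(a\in\Sigma,\ v\in\Sigma^*).$$

They all lie in $[\eta,1-\eta]$. We say that $(x,y)$ is *below* a curve $F$ if $y<F^-(x)$, *above* $F$ if $y>F^+(x)$, and *on* $F$ otherwise. Inversion exchanges "below" and "above."

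The proof of the theorem needs two lemmas. The first gives a curve that tests all words at once.

LEMMA 5.2. *There is a curve $P\in\mathcal R$ such that $(x_v,x_v)$ is below $P$ if $v$ is a match, and on $P$ otherwise.*

*Proof.* We start with the usual matrix encoding of Post's problem [4, 20]. Read $\mathtt p,\mathtt q$ as the ternary digits $1,2$. This maps words injectively to integers. Let $n_i(v)$ be the integer of $\varphi_i(v)$. Appending a letter to $v$ multiplies the row vector $(1,n_1(v),n_2(v))$ by a fixed nonnegative integer matrix.

The Kronecker squares of these matrices are nonnegative $9\times9$ matrices $M_a$. Write $M_v=M_{v_1}\cdots M_{v_{|v|}}$. The first row of $M_v$ lists all products of two entries of $(1,n_1(v),n_2(v))$. So there is an integer vector $f$ with

$$(M_vf)_1=1-2\big(n_1(v)-n_2(v)\big)^2 .$$

This number is positive exactly for matches. We scale by positive rationals so that all row sums of all $M_a$ are at most one and $|f_i|\le1$. The signs are unchanged.

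For a curve $F$ and $a\in\Sigma$, let $C_aF$ equal $(a+F(Nx-a))/N$ on the cell $[a/N,(a+1)/N]$ and equal $x$ elsewhere. Then $C_aF=\mathsf T(F;A,B)$ for the following polygonal curves. The curve $A$ is the constant $a/(N-1)$. The function $(1-\eta)B^*(y)$ equals $y$ to the left of the cell, $a/N$ on the cell, and $y-\eta$ to its right.

The point $x_\emptyset$ is the midpoint of cell $\ell+1$. Choose polygonal curves $E_i$ that agree with $U$ outside this cell and satisfy

$$E_i^-(x_\emptyset)=x_\emptyset+\frac{f_i}{2N},\qquad E_i^+(x_\emptyset)=x_\emptyset+\frac1{2N}.$$

By Proposition 4.3, the system

$$P_i=\frac1{\ell+1}\bigg(E_i+\sum_{a\in\Sigma}\Big(\sum_j(M_a)_{ij}\,C_aP_j+\Big(1-\sum_j(M_a)_{ij}\Big)U\Big)\bigg),\qquad i=1,\dots,9,$$

has a solution in $\mathcal R$. Let $D^\pm(v)$ be the vector with entries $P_i^\pm(x_v)-x_v$, and let $\tau=1/(N(\ell+1))$.

The point $x_{av}$ is interior to cell $a$, so $D^\pm(av)=\tau M_aD^\pm(v)$. Moreover, $D^-(\emptyset)=\tau f/2$ and $D^+(\emptyset)\ge0$. It follows that

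$$D^-(v)=\tfrac12\tau^{|v|+1}M_vf,\qquad D^+(v)\ge0 .$$

Thus $P=P_1$ has the stated property. ∎

The second lemma moves the result of a test along the diagonal.

LEMMA 5.3. *Let $\psi$ be a polygonal increasing bijection of $[0,1]$ whose slopes exceed $\eta$. There are polygonal curves $A,B$ such that, for every curve $F$, the curve $S_\psi F=\mathsf T(F;A,B)$ has two properties:*

(i) *It is continuous on $(0,1)$.*

(ii) *For $x\in(0,1)$, the point $(\psi(x),\psi(x))$ is below, on, or above $S_\psi F$ according as $(x,x)$ is below, on, or above $F$.*

*Proof.* Define

$$(1-\eta)A=\psi-\eta U,\qquad(1-\eta)B^*=U-\eta\psi^{-1}.$$

By the assumption on the slopes, $A$ and $B^*$ increase continuously and strictly from $0$ to $1$. Put $F'=\eta F+(1-\eta)A$ and $G=(S_\psi F)^*=\eta F'^*+(1-\eta)B^*$. Since $G$ is strictly increasing, its inverse has no jumps, which is (i).

For $y=\psi(x)$ we have

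$$F'^\pm(x)-y=\eta\big(F^\pm(x)-x\big),\qquad G^\pm(y)-y=\eta\big((F'^*)^\pm(y)-x\big).$$

By the first identity, $(x,x)$ has the same position relative to $F$ as $(x,y)$ has relative to $F'$. By the second identity and inversion, this is also the position of $(y,y)$ relative to $S_\psi F$. ∎

*Proof (Theorem 5.1).* The proof has three steps.

*Step 1. A curve that searches over all prefixes.* For $a\in\Sigma_0$, let $\psi_a$ be the polygonal bijection with

$$\psi_a(x)=Nx-a\qquad\text{on }[(a+\eta)/N,\ (a+1-\eta)/N],$$

which is linear on each of the two remaining intervals. Its slopes are $1/(a+\eta)$, $N$, and $1/(N-a-1+\eta)$, and all of them exceed $\eta$. We have $\psi_a(x_{av})=x_v$ for every word $v$. By Proposition 4.3, the equation

$$Z=\frac1{|\Sigma_0|+1}\Big(S_UP+\sum_{a\in\Sigma_0}S_{\psi_a}Z\Big) \tag{5.2}$$

has a solution $Z\in\mathcal R$. It is continuous on $(0,1)$ by Lemma 5.3. We claim that

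$$Z(x_v)=x_v\quad\Longleftrightarrow\quad v\text{ is not solvable}. \tag{5.3}$$

Let $Z_n$ be the iterates of (5.2), starting from $U$. If $v$ is not solvable, then $v$ is not a match, and no $av$ with $a\in\Sigma_0$ is solvable. By Lemmas 5.2 and 5.3 and induction on $n$, we have $Z_n(x_v)\ge x_v$ for all $v$, with equality for all unsolvable $v$. Monotone functions that converge in $L^1$ converge at each interior continuity point of the limit. So the same statements hold for $Z$.

In particular, every term of (5.2) is at least $x_v$ at the point $x_v$. If $v$ is a match, then the term $S_UP$ is strictly larger, and so $Z(x_v)>x_v$. If $Z(x_{av})>x_{av}$ for some $a\in\Sigma_0$, then the term $S_{\psi_a}Z$ is strictly larger at $x_v$, and again $Z(x_v)>x_v$. Induction on the length of a word $w$ for which $wv$ is a match shows that $Z(x_v)>x_v$ for every solvable $v$. This proves (5.3).

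*Step 2. From marginal prices to optimal values.* The curve $F=\frac12Z+\frac12Z^*$ is realizable. By (4.2),

$$I_F(x)=\tfrac12\big(I_Z(x)+I_{Z^*}(x)\big)\ge\tfrac12x^2,$$

with equality exactly if $(x,x)$ is on $Z$. Take a model whose initial state carries $K(F)$, and make its cash flows nonpositive as in section 2. For suitable rationals $\rho_0,m_0$ and for both decision sets,

$$V(\rho_0+x)=m_0-\kappa x-I_F(x),\qquad x\in[0,1].$$

This gives (5.1). The attainable set is the same for both decision sets, which is (iii). By (5.3), equality holds in (5.1) at $x_v$ if and only if $v$ is not solvable. The model does not depend on $v$, and $x_v$ is computable from $v$. This proves (i).

*Step 3. No finite description.* Suppose (ii) is false. By the Tarski–Seidenberg theorem, the points of equality in (5.1) then form a finite union of points and intervals.

For $n\ge1$, the word $(12)^n$ is a match and hence solvable. The word $(12)^n3$ is not solvable, because its two images end in different letters. Both sequences $x_{(12)^n}$ and $x_{(12)^n3}$ decrease strictly to the number with base-$N$ digits $1,2,1,2,\dots$. Every right neighborhood of this number therefore contains points of equality and points of strict inequality. This is a contradiction. ∎

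## 6. Approximate formulations.

The previous sections concern exact solutions. Here we show that a small relaxation of the threshold removes the tree. We combine the discretized risk budget of [7] with state frequencies as in [2] and with the inequalities of [8]. Decisions lie in $[0,1]$, and cash flows may have either sign.

PROPOSITION 6.1. *Let $T<\infty$, $L\le1$, and $\varepsilon\in(0,1]$. For every $\rho$ there is an explicit linear system with $O(|\mathcal E|T^5\varepsilon^{-2})$ variables and constraints whose solution set has a linear image $\mathcal M'$ with*

$$\mathcal M(\rho)\subseteq\mathcal M'\subseteq\mathcal M(\rho-\varepsilon).$$

*Proof.* Let $h=\varepsilon/T$ and $G=h\mathbb Z\cap[-T-1,0]$. For each time $t<T$, state $s$, and budget $w\in G$, introduce variables $n,D,Q$. For each arc $e$ leaving $s$ and each $w'\in G$, introduce $Z_e\ge0$ and $\phi_{ew'}\ge0$. The index $(t,s,w)$ is suppressed. Impose

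$$0\le D\le n,\qquad\sum_{w'}\phi_{ew'}=p_en,\qquad wn\le Q-\frac1\alpha\sum_eZ_e,$$

$$Z_e\ge p_e(Q-c_en-d_eD)-\gamma\sum_{w'}w'\phi_{ew'} .$$

The mass $n$ at $(t+1,s',w')$ is the sum of all $\phi_{ew'}$ at time $t$ with $s_e=s'$. At time $0$ there is unit mass, all in the initial state, and $\sum_wwn\ge\rho-\varepsilon$. The image $\mathcal M'$ is defined by taking $\gamma^t\sum_{s,w,e}p_e(c_en+d_eD)$ as the mean increment from $t$ to $t+1$.

Let a policy satisfy $R_0\ge\rho$. Run (2.2) with rounding down to $h\mathbb Z$ after each step, and call the result $\hat W_t$. Then $W_t-(T-t)h\le\hat W_t\le W_t$, so $\hat W_t\in G$ and $\hat W_0\ge\rho-\varepsilon$. Choose a maximizer $Q_t$ in (2.1) for $Y_{t+1}+\gamma\hat W_{t+1}$. On the event that the state is $s$ and $\hat W_t=w$, take the expectations of

$$1,\quad u_t,\quad Q_t,\quad(Q_t-Y_{t+1}-\gamma\hat W_{t+1})^+1_{\{e_{t+1}=e\}},\quad1_{\{e_{t+1}=e,\ \hat W_{t+1}=w'\}}.$$

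These are feasible values of $n,D,Q,Z_e,\phi_{ew'}$ with the same means as the policy.

Conversely, take a solution of the system and attach a random budget to the chain. Draw the first budget from the masses at time $0$. At $(t,s,w)$ use the decision $D/n$, and after arc $e$ draw the next budget with probabilities $\phi_{ew'}/(p_en)$. The arcs keep their law, and $(t,s,w)$ is visited with probability $n$.

Let $u_t,\bar Q_t,\bar W_t$ be the conditional expectations of $D/n$, $Q/n$, and the budget, given $\mathcal F_t$. Let $\bar Z_{t+1}$ be the conditional expectation of $Z_e/(p_en)$ with $e=e_{t+1}$, given $\mathcal F_{t+1}$. Given $\mathcal F_t$, the current budget is independent of the next arc. The linear constraints therefore give

$$\bar W_t\le0,\qquad\bar W_t\le\bar Q_t-\tfrac1\alpha\mathbb E[\bar Z_{t+1}|\mathcal F_t],\qquad\bar Z_{t+1}\ge(\bar Q_t-Y_{t+1}-\gamma\bar W_{t+1})^+,$$

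where $Y$ belongs to the policy $(u_t)$, and also $\bar W_T\le0$. By (2.1), (2.2), and backward induction, $\bar W_t\le W_t$. Thus this policy has $R_0\ge\rho-\varepsilon$ and the prescribed means. ∎

For an infinite horizon, the truncation bound of section 2 reduces the problem to a finite horizon of order $\log\big(2/(\varepsilon(1-\gamma))\big)/(1-\gamma)$. This adds an error of at most $\varepsilon$ to the mean and to the risk-adjusted value.

## 7. Conclusion.

We examined whether the scenario tree in the mean-risk formulation of [8] can be replaced by the states of an exogenous Markov chain. For finite horizons, exact linear formulations that serve all linear objectives can be almost as large as the tree. For discounted infinite horizons, there is in general neither a finite formulation nor an exact algorithm. Both statements hold with a single time-consistent AVaR constraint and no other link between decisions. Formulations of polynomial size exist once the threshold may be missed by a prescribed amount.

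These are worst-case results, and the constructions use the dependence between consecutive periods. We have not settled the case of stagewise independent data, the logarithmic factor in Theorem 3.2, or the best dependence on $\varepsilon$ in Proposition 6.1.
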